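# Fine-Tuning Capacity with Frozen Features: A Deep Smooth Network of Width $D$ Divides the Cost of Fine-Tuning by $D$

Claude

*Autonomous unpublished manuscript*

## Abstract

A 2-layer ReLU side network that reads the raw input needs $3N$ neurons, up to one, to change $N$ labels of an arbitrary dataset while preserving the others (Sohn et al., 2024). The pre-trained model plays no role in this bound. We determine the cost when the side network reads the frozen features of that model. Let the inputs lie on a $d$-dimensional manifold, and let the frozen network have width $D$, depth at least logarithmic in $d$, and an analytic non-polynomial activation such as GELU, SiLU or tanh. For almost all frozen weights, six neurons can change any $D-8d+1$ labels of **every** dataset, including datasets chosen after seeing the weights. For $d\ge2$ and $d\ll D\ll N$, the optimal number of neurons is $(3+o(1))N/D$. A frozen ReLU network of any size gives no saving at all. The proof rests on a new theorem about deep representations: almost every such network places all datasets simultaneously as close to general position as any continuous map can, up to a constant factor.

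## 1 Introduction

Memorization capacity measures how many labels a network can fit from scratch (Baum, 1988; Yun et al., 2019). Fine-tuning poses a different problem. A pre-trained model $f$ is given with $K$ samples, and $N$ of its outputs must be replaced while the other $K-N$ stay as they are.

Sohn et al. (2024) formalized this problem as *fine-tuning capacity* (FTC). They add a side network $g$ to $f$ and ask how large $g$ must be for the worst dataset. If $g$ is a 2-layer ReLU network and $K\ge3N+2$, the answer lies between $3N$ and $3N+1$ neurons. As they observe, the answer does not depend on $f$. It therefore leaves open what a large pre-trained model contributes to fine-tuning.

In this paper, we answer that question for side networks that read the hidden state of $f$, as adapters, ladder side networks and patch neurons do (Houlsby et al., 2019; Sung et al., 2022; Huang et al., 2023). Let $X\subseteq\mathbb R^p$ be a connected real-analytic submanifold of dimension $d\ge1$, for example $X=\mathbb R^d$. The frozen features are $\Phi=h_L$, where

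$$h_0(x)=x,\qquad h_\ell(x)=\psi\big(W_\ell h_{\ell-1}(x)+b_\ell\big)\in\mathbb R^D,\quad \ell=1,\dots,L. \tag{1}$$

The side network is a ReLU network applied to $\Phi(x)$.

As in the original definition of FTC, the dataset is chosen last. This is natural when the samples to be corrected are found by probing the model, and it is the source of the difficulty. An adversary who knows $\Phi$ can always find about $2D/(d+1)$ inputs with affinely dependent features. Memorization results for points in general position therefore do not apply.

Our contributions are as follows.

- **The capacity, with its leading constant.** For almost all frozen weights, changing $N$ labels takes $(3+o(1))N/D$ neurons when $2\le d\ll D\ll N$, and $\Theta(\lceil N/D\rceil)$ neurons whenever $D\ge9d$ (Theorem 4.1). The upper bounds hold for all $K$.
- **A rank theorem for deep features.** For almost all weights, any $t$ inputs whose features have affine rank $\rho\le D-8d+1$ satisfy $(t-\rho)(D+1-\rho)\le2td$ (Theorem 4.4). Earlier bounds that are uniform over datasets guarantee rank only up to about $D/(d+1)$.
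- **What the frozen network must provide.** The conclusion fails for piecewise affine networks, for one hidden layer of width $O(d)$, and for width close to $d$ (Proposition 6.3). The order $N/D$ persists for residual networks (Proposition 6.2). Deeper side networks need $\Theta(1+\min\{N/D,\sqrt N\})$ neurons (Corollary 6.1).

## 2 Related Works

**Fine-Tuning.** The closest work is Sohn et al. (2024), whose model is the case $\Phi(x)=x$. Zeng and Lee (2024) study which target networks a low-rank update can represent. Wang and Jiang (2026) study what a few writes to existing weights can achieve. Huang et al. (2023) correct a transformer in practice by adding one neuron per mistake.

**Memorization.** Baum (1988) and Bubeck et al. (2020) fit $N$ points in general position in $\mathbb R^D$ with $O(\lceil N/D\rceil)$ neurons. We borrow their idea of isolating a group of points in a thin slab. Madden and Thrampoulidis (2024) treat generic data and smooth activations. Vardi et al. (2022) and Yang and Yang (2026) treat separated data with discrete labels.

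**Rank of Neural Features.** For a dataset fixed in advance, wide layers with generic or random weights give independent features (Nguyen and Hein, 2018; Becchetti et al., 2026). The exceptional weights depend on the dataset, so these results do not bound FTC.

The finite witness theorem of Amir et al. (2023), which builds on an argument of Sontag (2002), is uniform over datasets. It shows that $D$ generic analytic neurons make every set of up to about $D/(d+1)$ inputs independent. Together with slabs, it gives $O(\lceil Nd/D\rceil)$ neurons. This is the best earlier bound that we know how to derive, and it is still of order $N$ when $D=O(d)$.

That argument extracts one constraint on the data from each neuron. We show that a neuron in a deep layer imposes many constraints at once, which removes the factor $d$.

## 3 Fine-Tuning Capacity with Frozen Features

Let $V$ be the space of functions on $X$ spanned by $1,\Phi_1,\dots,\Phi_D$, and let $\sigma$ be the ReLU. A 2-layer side network with $m$ neurons has the form

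$$g=b+\sum_{j=1}^m a_j\,\sigma(u_j),\qquad u_j\in V,\quad a_j,b\in\mathbb R. \tag{2}$$

**Definition 3.1 (FTC over $\Phi$).** Let $m^\star(N)$ be the least $m$ with the following property. For every finite $S\subset X$, every $T\subseteq S$ with $|T|\le N$, and every $z\in\mathbb R^T$, some network (2) satisfies

$$g=z\ \text{ on }T,\qquad g=0\ \text{ on }S\setminus T. \tag{3}$$

The fine-tuning capacity is $N^\star(m)=\sup\{N:m^\star(N)\le m\}$.

Here $z$ lists the desired changes to the outputs of $f$, and $K=|S|$ is unrestricted. Adding side networks shows that $m^\star$ is subadditive.

**Definition 3.2 (Rank and defect).** For a map $h$ from $X$ to a Euclidean space and a finite $A\subset X$, put

$$r_h(A)=\dim\operatorname{span}\{(1,h(x)):x\in A\},\qquad \nu_h(A)=|A|-r_h(A).$$

We call $A$ *independent* if $\nu_h(A)=0$. For an integer $\kappa\ge1$, we call $h$ *$\kappa$-spread* if $r_h(A)\le\kappa$ implies $\nu_h(A)\le|A|/4$.

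We drop the subscript when $h=\Phi$. Functions in $V$ take arbitrary values on an independent set. A map is $1$-spread exactly when it is injective.

**Lemma 3.3.** *If networks (2) fit all labelings of a finite set $A$, then $|A|\le m\,r(A)+1$. In particular, $m^\star(N)\ge(N-1)/(D+1)$ for every $\Phi$.*

*Proof.* Absorb $|a_j|$ into $u_j$. The restrictions of $V$ to $A$ form a space of dimension $r(A)$. So the attainable label vectors form a finite union of Lipschitz images of $\mathbb R^{m r(A)+1}$. This union has measure zero if $|A|>m\,r(A)+1$. ∎

Throughout Sections 4 and 5, we assume that

$$\psi\text{ is real-analytic on }\mathbb R\text{ and not a polynomial},\qquad D\ge8d,\qquad L\ge1+4\log_2(d+1). \tag{4}$$

We write $R=D-8d+1$. "Almost all" refers to Lebesgue measure on the frozen weights and biases.

## 4 FTC of 2-layer Side Networks

**Theorem 4.1.** *Assume (4). For almost all frozen weights, the following hold for every $N\ge1$.*

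1. *$m^\star(N)\le6\lceil N/R\rceil$. If $D\ge18d$, then also*
$$m^\star(N)\le\frac{3N}{D-4\sqrt{dD}}+18.$$
2. *$m^\star(N)\ge3N/D$ if $d\ge2$, and $m^\star(N)\ge2N/D$ if $d=1$.*

*Thus, for $d\ge2$, we have $m^\star(N)=(3+o(1))N/D$ as $D/d\to\infty$ and $N/D\to\infty$.*

Sections 4.1 and 4.2 prove the two bounds.

**Remark 1.** The exceptional null set does not depend on the data. If the weights come from any training procedure followed by an arbitrarily small Gaussian perturbation, then with probability one the theorem holds for all fine-tuning requests at once.

**Corollary 4.2 (FTC of 2-layer side networks).** *Assume (4), $d\ge2$ and $D\ge18d$. For almost all frozen weights and every $m$,*

$$\max\left\{\Big\lfloor\frac m6\Big\rfloor R,\ \Big\lfloor\frac{(m-18)(D-4\sqrt{dD})}3\Big\rfloor\right\}\le N^\star(m)\le\frac{mD}3 .$$

*Proof.* Solve each inequality of Theorem 4.1 for $N$. ∎

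### 4.1 Proof of Lower Bound on $m^\star$

The idea is to make the preserved samples dense. In the limit, each edited point must lie on the boundaries of three neurons, or be a singular point of one boundary.

Let $s=\min\{d,2\}$. Fix a set $T$ of $N$ points and $s$ independent tangent vectors at each of them. This gives $(s+1)N$ *test functionals*: the evaluations at the points of $T$, and the derivatives along the chosen vectors.

**Lemma 4.3.** *For almost all frozen weights, any family of at most $D+1$ test functionals that contains an evaluation is linearly independent on $V$.*

*Proof.* We argue by induction over the layers. Suppose that $h=h_{\ell-1}$ is injective on $T$, and that its differential keeps the chosen vectors independent at each point. This holds for $h_0$. By Hermite interpolation, the test functionals are independent on polynomials in $h$.

Suppose a combination $E$ of test functionals annihilates every function $\psi(\tau\langle w,h\rangle+b)$. Differentiating $k$ times at $\tau=0$ gives

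$$\psi^{(k)}(b)\,E(\langle w,h\rangle^k)=0.$$

No derivative of $\psi$ vanishes identically, and powers of linear forms span the polynomials. Hence $E$ is the zero combination. (This is the argument of Leshno et al., 1993.)

Now take $n\le D+1$ test functionals, including an evaluation. They map the constant function to a nonzero vector of $\mathbb R^n$. They map the possible neurons to a spanning set, so some $n-1$ neurons complete that vector to a basis. The corresponding determinant is thus a nonzero analytic function of $(W_\ell,b_\ell)$, and it is nonzero almost everywhere.

This proves the claim for layer $\ell$. Applied to two evaluations, and to the $s+1$ functionals at one point, it gives the induction hypothesis for $h_\ell$. ∎

Fix such weights. Choose a dense sequence $y_1,y_2,\dots$ in $X\setminus T$ such that no nonzero $u\in V$ vanishes at more than $D$ of its terms. To do so, choose each vector $(1,\Phi(y_k))$ outside all proper subspaces of $\operatorname{span}\{(1,\Phi(x)):x\in X\}$ that are spanned by earlier vectors. By analyticity, each step excludes a nowhere dense set.

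Let $m=m^\star(N)$, which we may assume finite. For each $k$, take a network (2) that equals $1$ on $T$ and $0$ at $y_1,\dots,y_k$. Fix a norm on $V$ and normalize $\|u_j\|=1$, allowing $a_j=0$. Along a subsequence, $u_j\to u_j^*\ne0$ for all $j$. We suppress the dependence on $k$, and for $J\subseteq[m]$ we write

$$g_J=b+\sum_{j\in J}a_ju_j\in V.$$

**Step 1.** *Let $u_j^*(y)\ne0$ for all $j$, and let $J=\{j:u_j^*(y)>0\}$. Then $g_J=0$ for all large $k$.*

Choose $D+1$ terms of the dense sequence at which every $u_j^*$ has the same sign as at $y$. For large $k$, we have $g_J=g=0$ at these terms. Hence $g_J=0$.

**Step 2.** *Let $x\in T$ and $I=\{j:u_j^*(x)=0\}$. Then $|I|\ge3$, or the differential of $u_j^*$ vanishes at $x$ for some $j\in I$.*

Suppose not. Moving from $x$ in two opposite generic directions gives nearby points $y^+$ and $y^-$ with the following properties. For $j\in I$, the function $u_j^*$ has opposite nonzero signs at $y^+$ and $y^-$. For $j\notin I$, it has the same sign at $x$, $y^+$ and $y^-$. For large $k$, each $u_j$ shares these signs.

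Let $J^\pm$ be the sets of neurons active at $y^\pm$, and let $\varepsilon_j=\operatorname{sign}u_j(y^+)$. By Step 1, $g_{J^+}=g_{J^-}=0$. Using $\sigma(u)-u=\sigma(-u)$, we obtain

$$g(x)=g(x)-g_{J^-}(x)=\sum_{j\in I}a_j\,\sigma(\varepsilon_ju_j(x)),\qquad 0=g_{J^+}-g_{J^-}=\sum_{j\in I}a_j\varepsilon_ju_j .$$

Since $|I|\le2$, the second identity leaves two cases. In the first, $a_j=0$ for all $j\in I$. In the second, $I=\{i,j\}$ and the functions $\varepsilon_iu_i$ and $\varepsilon_ju_j$ are proportional. They have unit norm and are positive at $y^+$, so they are equal and $a_i=-a_j$. In both cases $g(x)=0$, which contradicts $g(x)=1$.

**Step 3.** Count the pairs consisting of a neuron $j$ and a test functional that annihilates $u_j^*$ and is based at a zero of $u_j^*$. By Step 2, each point of $T$ contributes at least $s+1$ pairs. By Lemma 4.3, each neuron contributes at most $D$. Thus $(s+1)N\le mD$.

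Taking the union of the null sets over $N$ proves Theorem 4.1.2. ∎

### 4.2 Proof of Upper Bound on $m^\star$

The main ingredient is the following theorem, which we prove in Section 5.

**Theorem 4.4 (Rank of frozen features).** *Assume (4). For almost all frozen weights, every finite $A\subset X$ with $r(A)\le R$ satisfies*

$$\nu(A)\le\frac{2d\,|A|}{D+1-r(A)}. \tag{5}$$

*In particular, $\Phi$ is $R$-spread.*

**Remark 2.** The order of (5) cannot be improved by any continuous feature map. Boltyanskii et al. (1963) proved that a continuous map $\mathbb R^d\to\mathbb R^n$ which sends every $2k$ distinct points to independent vectors has $n\ge k(d+1)$ (see Blagojević et al., 2016, Theorem 2.8). Take $k=\lfloor(D+1)/(d+1)\rfloor+1$. Every coordinate ball in $X$ then contains a dependent set of $2k$ points. Disjoint balls give $t$-point sets with defect at least $\lfloor t/2k\rfloor$. This is of order $td/D$ for $t\ge2k$, and it matches (5) up to a constant for $2k\le t\le\min\{R,D/2\}$.

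Fix a dataset $S$. The *closure* of $G\subseteq S$ is

$$F=\{x\in S:r(G\cup\{x\})=r(G)\}.$$

A generic linear functional annihilating $\{(1,\Phi(x)):x\in G\}$ gives a function $u\in V$ whose zero set in $S$ is exactly $F$. We call $u$ a *gate* for $F$.

The closure may contain preserved samples, and it may be dependent. The next lemma handles both problems.

**Lemma 4.5.** *If $\Phi$ is $\kappa$-spread, then $m^\star(\kappa)\le6$.*

*Proof.* Let $|T|\le\kappa$, let $F$ be the closure of $T$, and extend $z$ by zero. Every $A\subseteq F$ has rank at most $\kappa$, so $3\nu(A)\le|A|$.

We first cut $F$ by a hyperplane into two independent sets. By Edmonds (1965), a matroid on $F$ with rank function $r^*$ has three disjoint bases if and only if

$$|A|\ge3\big(r^*(F)-r^*(F\setminus A)\big)\quad\text{for all }A\subseteq F.$$

For the dual of the matroid with rank function $r$, the difference in parentheses equals $\nu(A)$. Hence there are disjoint $Q_0,Q_1,Q_2\subseteq F$ such that each $F\setminus Q_i$ is independent.

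The set $Q_1\cup Q_2\subseteq F\setminus Q_0$ is independent, so some $v\in V$ is positive on $Q_1$ and negative on $Q_2$. After adding a small constant and rescaling, $0<|v|<1$ on $F$. The set $F_+=F\cap\{v>0\}$ avoids $Q_2$, and $F_-=F\cap\{v<0\}$ avoids $Q_1$. Both are therefore independent. Choose $p_\pm\in V$ with $p_\pm=z$ on $F_\pm$.

Let $u$ be a gate for $F$. Put $q=Mu+v$, with $M$ so large that $|q|>1$ on $S\setminus F$. Then

$$p_-\mathbf 1[q+1>0]+(p_+-p_-)\mathbf 1[q>0]-p_+\mathbf 1[q-1>0]$$

satisfies (3). Each of its three terms costs two neurons. Indeed, if $p,q'\in V$ and $q'$ has no zero in $S$, then

$$p\,\mathbf 1[q'>0]=\sigma(M'q'+p)-\sigma(M'q')\quad\text{on }S$$

for large $M'$. ∎

**Proof of upper bound in Theorem 4.1.** Theorem 4.4, Lemma 4.5 and subadditivity give $m^\star(N)\le6\lceil N/R\rceil$.

Now let $D\ge18d$. Put $e=\lceil\sqrt{2dD}\rceil\ge6d$ and $k=D+1-2d-e$, so that $1\le k\le R$. We add neurons in rounds and track the residual, which is the target minus the current network. Initially it is nonzero on at most $N$ points of $S$.

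Suppose it is nonzero on more than $3R$ points. Then it has a common sign on more than $4R/3$ points. These have rank greater than $R$, because $\Phi$ is $R$-spread. Choose an independent set $G$ of $k$ of them, with closure $F$ and gate $u$. Let $p\in V$ equal the residual on $G$. For large $M$,

$$\sigma(Mu+p)+\sigma(Mu-p)-2\sigma(Mu)$$

equals $|p|$ on $F$ and $0$ on $S\setminus F$. Adding these three neurons with the appropriate sign clears the residual on $G$ and leaves it unchanged outside $F$.

Let $\nu=|F\setminus G|$. By (5), $\nu(D+1-k)\le2d(k+\nu)$, so $\nu\le2dk/e\le\sqrt{2dD}$. The support of the residual therefore shrinks by at least

$$k-\nu\ge D-2d-2\sqrt{2dD}\ge D-4\sqrt{dD}>0.$$

There are at most $N/(D-4\sqrt{dD})$ such rounds. Afterwards at most $3R$ points remain, and three applications of Lemma 4.5 clear them with $18$ neurons. ∎

## 5 Rank of Frozen Features

We prove Theorem 4.4 in three steps. First, we bound the number of linear relations that one neuron can satisfy on a large set of weights. Second, we compare the resulting constraints with the $td$ degrees of freedom of $t$ inputs. Third, we deduce that each layer multiplies the spread by $6/5$, with no accumulation of defect across layers.

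### 5.1 One Neuron

In the next lemma, $r(A)$ is the rank of $(v_i)_{i\in A}$ and $\nu(A)=|A|-r(A)$. The last step of the proof is the classical bound on isotropic subspaces, familiar from self-orthogonal codes and from Kruskal-type rank bounds (Kruskal, 1977).

**Lemma 5.1.** *Let $v_1,\dots,v_t\in\mathbb R^n$, let $\Lambda\subseteq\mathbb R^t$ be a subspace, and let $Y\subseteq\mathbb R^n$ be a nonempty connected analytic submanifold of codimension at most $c$. Suppose that*

$$\sum_{i=1}^t\lambda_i\,\psi(\langle v_i,w\rangle)=0\qquad\text{for all }\lambda\in\Lambda,\ w\in Y.$$

*Then there is a set $A\subseteq[t]$, possibly empty, with*

$$\dim\Lambda\le c+\nu(A)\qquad\text{and}\qquad 2r(A)\le|A|+2c. \tag{6}$$

*Proof.* Let $I$ be the set of indices $i$ for which $\langle v_i,\cdot\rangle$ is nonconstant on $Y$. The zeros of $\psi'\psi''$ are isolated. So for $i\in I$, the analytic function $w\mapsto(\psi'\psi'')(\langle v_i,w\rangle)$ is not identically zero on $Y$. Choose $w_0\in Y$ at which all these functions are nonzero, and put $s_i=\langle v_i,w_0\rangle$.

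Set $\psi_i=\psi$ for $i\in I$. For $i\notin I$, set

$$\psi_i(s)=\psi(s_i)+(s-s_i)+(s-s_i)^2.$$

This replacement changes no value on $Y$. Hence

$$F_\lambda(w)=\sum_i\lambda_i\psi_i(\langle v_i,w\rangle)$$

vanishes on $Y$ for every $\lambda\in\Lambda$. Moreover, $\alpha_i=\psi_i'(s_i)$ and $\beta_i=\psi_i''(s_i)$ are now nonzero for all $i$.

*First order.* Let $E$ be the tangent space of $Y$ at $w_0$. The gradient $\nabla F_\lambda(w_0)=\sum_i\lambda_i\alpha_iv_i$ lies in $E^\perp$. Therefore

$$\Lambda_0=\{\lambda\in\Lambda:\nabla F_\lambda(w_0)=0\}$$

has dimension at least $\dim\Lambda-c$. Let $A$ be the union of the supports of the vectors in $\Lambda_0$. The map $\lambda\mapsto(\lambda_i\alpha_i)_{i\in A}$ embeds $\Lambda_0$ into the space of linear relations among $(v_i)_{i\in A}$. Thus $\dim\Lambda_0\le\nu(A)$, which gives the first inequality.

*Second order.* A generic $\lambda\in\Lambda_0$ has support exactly $A$. Differentiate $F_\lambda$ twice along a curve in $Y$ through $w_0$ with velocity $\xi\in E$. Since $\nabla F_\lambda(w_0)=0$, the acceleration of the curve does not contribute, and

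$$\sum_{i\in A}\lambda_i\beta_i\langle v_i,\xi\rangle^2=0.$$

So the subspace $U=\{(\langle v_i,\xi\rangle)_{i\in A}:\xi\in E\}$ is totally isotropic for a nondegenerate quadratic form on $\mathbb R^A$. This forces $\dim U\le|A|/2$. Since $E$ has codimension at most $c$, we also have $\dim U\ge r(A)-c$. ∎

### 5.2 One Layer

We use the fact that a real-analytic subset of an analytic manifold is a countable union of connected analytic submanifolds (see Bierstone and Milman, 1988). The case $c=0$ of the next lemma is the counting argument behind the finite witness theorem.

**Lemma 5.2.** *Let $\varphi_1,\dots,\varphi_D:X\times\mathbb R^n\to\mathbb R$ be analytic. Let $t,\rho,c$ be integers with $1\le\rho\le D$, $t>\rho$, $c\ge0$ and*

$$(c+1)(D+1-\rho)>td.$$

*Suppose that for every $j$, all distinct $x_1,\dots,x_t\in X$, and every $(t-\rho)$-dimensional subspace $\Lambda\subseteq\{\lambda:\sum_i\lambda_i=0\}$, the set*

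$$Z_j=\Big\{w\in\mathbb R^n:\sum_i\lambda_i\varphi_j(x_i,w)=0\ \text{ for all }\lambda\in\Lambda\Big\}$$

*contains no nonempty analytic submanifold of codimension at most $c$. Then for almost all $(w_1,\dots,w_D)$, no $t$-point set has rank exactly $\rho$ under the map $x\mapsto(\varphi_j(x,w_j))_{j\le D}$.*

*Proof.* For a tuple $\mathbf x=(x_1,\dots,x_t)$, consider the all-ones row together with the $D$ rows $(\varphi_j(x_i,w_j))_{i\le t}$. If these have rank $\rho$, then the all-ones row and the rows in some set $J$ of size $\rho-1$ form a basis of the row space. Fix $J$ and $(w_j)_{j\in J}$. There remain $B=D+1-\rho$ weight vectors.

Let $\Omega\subseteq X^t$ be the open set of tuples of distinct points for which those $\rho$ rows are independent. Let $\mathcal Z\subseteq\Omega\times\mathbb R^{nB}$ be the set on which every other row lies in their span. It is defined by vanishing minors, so it is analytic.

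The fiber of $\mathcal Z$ over $\mathbf x$ is $\prod_{j\notin J}Z_j$, where $\Lambda$ is the common kernel of the $\rho$ basis rows. By hypothesis, this fiber is empty or a countable union of manifolds of dimension at most $(n-c-1)B$.

Write $\mathcal Z$ as a countable union of manifolds $M$. Apply the constant rank theorem at a point where the projection $M\to\Omega$ has maximal rank. It shows that some fiber contains a manifold of dimension at least $\dim M-td$. Hence

$$\dim M\le td+(n-c-1)B<nB.$$

The projection of $\mathcal Z$ to $\mathbb R^{nB}$ is therefore null.

For each $J$, the set of bad weights is a projection of a locally closed set. It is thus $\sigma$-compact and measurable. Fubini's theorem and a union over $J$ finish the proof. ∎

**Lemma 5.3.** *Let $h$ be analytic on $X$ and $\kappa$-spread, and put $\kappa'=\min\{R,\lceil6\kappa/5\rceil\}$. For almost all $(W,b)$, the map $h'=\psi(Wh+b):X\to\mathbb R^D$ satisfies*

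$$\nu_{h'}(A)\le2\left\lfloor\frac{d\,|A|}{D+1-r_{h'}(A)}\right\rfloor\qquad\text{whenever }r_{h'}(A)\le\kappa'. \tag{7}$$

*In particular, $h'$ is $\kappa'$-spread.*

*Proof.* Fix $1\le\rho\le\kappa'$ and define $c(t)=\lfloor td/(D+1-\rho)\rfloor$. Since $\rho\le R$, we have $c(t)\le t/8$. This also shows that (7) implies the last assertion.

Let $t>\rho$ be the least integer with $t-\rho>2c(t)$, and write $c=c(t)$. A set of rank $\rho$ that violates (7) contains a $t$-point set of rank $\rho$. It suffices to exclude such sets.

By minimality of $t$,

$$t-1-\rho\le2c(t-1)\le2c\le t-1-\rho.$$

Thus $t=\rho+2c+1$ and $c=c(t-1)\le(\rho+2c)/8$, which gives $c\le\rho/6$. Write $\kappa=5a+e$ with $0\le e\le4$. Then $\rho\le\lceil6\kappa/5\rceil\le6a+\min\{2e,5\}$. It follows that $c\le a$ and

$$t+2c=\rho+4c+1\le10a+2e+1=2\kappa+1. \tag{8}$$

We apply Lemma 5.2 with $\varphi_j(x,w)=\psi(\langle(1,h(x)),w\rangle)$. Its numerical condition holds by the definition of $c$.

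Suppose its other hypothesis fails. Then Lemma 5.1, with $v_i=(1,h(x_i))$ and $\dim\Lambda=2c+1$, gives a set $A$ of at most $t$ points with

$$\nu_h(A)\ge c+1,\qquad 2r_h(A)\le|A|+2c.$$

By (8), $r_h(A)\le\kappa$. Since $h$ is $\kappa$-spread, $r_h(A)\ge3|A|/4$. Substituting this into the second inequality gives $|A|\le4c$. Hence $\nu_h(A)\le|A|/4\le c$, a contradiction.

So Lemma 5.2 applies, and a union over $\rho$ completes the proof. ∎

### 5.3 Proof of Theorem 4.4

For the first layer, we use the known argument. As in the proof of Lemma 4.3, the functions $(w,b)\mapsto\psi(\langle w,x_i\rangle+b)$ are linearly independent for distinct $x_i$. By analyticity, no nontrivial combination of them vanishes on an open set. Lemma 5.2 therefore applies with $c=0$ whenever $\rho<t\le(D+1)/(d+1)$.

So for almost all first-layer weights, all sets of at most $(D+1)/(d+1)$ points are independent. Thus $h_1$ is $\kappa_1$-spread, where

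$$\kappa_1=\Big\lfloor\frac{D+1}{d+1}\Big\rfloor-1\ge\frac{D-2d}{d+1}\ge\frac R{d+1}.$$

Now apply Lemma 5.3 to each later layer. The sets of bad weights are $\sigma$-compact, so Fubini's theorem applies across layers. For almost all weights, $h_\ell$ is $\kappa_\ell$-spread, where

$$\kappa_\ell=\min\{R,\lceil6\kappa_{\ell-1}/5\rceil\}\ge\min\Big\{R,\ \Big(\frac65\Big)^{\ell-1}\frac R{d+1}\Big\}.$$

Since $(6/5)^4>2$, assumption (4) gives $\kappa_L=R$. Inequality (7) for the last layer then gives (5). ∎

## 6 Extension to Other Neural Networks

We first allow deeper side networks.

**Corollary 6.1.** *Assume (4) and $D\ge9d$. For almost all frozen weights, the number of hidden neurons that a 3-layer ReLU network on $\Phi$ needs in order to change any $N$ labels is*

$$\Theta\big(1+\min\{N/D,\sqrt N\}\big).$$

*Greater depth does not improve this order.*

*Proof.* Two extra neurons turn (2) into a 3-layer network, which gives $O(1+N/D)$. Sohn et al. (2024, Theorem 5.1) show that $O(\sqrt N)$ neurons in three layers change any $N$ labels among distinct inputs. This applies because $\Phi$ is injective.

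Conversely, a layered network with $m$ hidden neurons has at most $m(D+m+2)+1$ parameters, and its outputs are locally Lipschitz in them. As in Lemma 3.3, the number of parameters must be at least $N$. At least one neuron is needed in any case. ∎

The method also covers residual networks.

**Proposition 6.2.** *Let $\psi$ be as in (4), let $h_0:X\to\mathbb R^D$ be analytic and injective, and let*

$$h_\ell=h_{\ell-1}+U_\ell\,\psi(W_\ell h_{\ell-1}+b_\ell),\qquad U_\ell,W_\ell\in\mathbb R^{D\times D}.$$

*If $D\ge100d$ and $L\ge8\log_2D$, then for almost all weights, $\Phi=h_L$ satisfies*

$$\frac{N-1}{D+1}\le m^\star(N)\le6\left\lceil\frac N{\lfloor D/2\rfloor}\right\rceil.$$

*Proof.* We show that a block almost surely raises the spread from $\kappa\le D/2$ to $\kappa'=\min\{\lfloor D/2\rfloor,\lceil1.1\kappa\rceil\}$. Since $h_0$ is $1$-spread and $1.1^8>2$, Lemmas 3.3 and 4.5 then give the result.

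Fix $1\le\rho\le\kappa'$, and put $t=\lfloor4\rho/3\rfloor+1$ and $c=\lfloor t/50\rfloor$. We must exclude $t$-point sets of rank $\rho$ under $h_\ell$. First note that

$$\rho+c\le\min\{\lceil6\kappa/5\rceil,\ 0.6D\}\le R.$$

This is clear if $c=0$. If $c\ge1$, then $\rho\ge37$, $\kappa\ge33$ and $c\le0.03\rho$. Hence $\rho+c\le1.03(1.1\kappa+1)\le1.2\kappa$ and $\rho+c\le1.03D/2$.

Let $\eta=\psi(W_\ell h_{\ell-1}+b_\ell)$ satisfy the conclusion of Lemma 5.3. Suppose a $t$-point set has rank at most $\rho+c$ under $\eta$. By (7), its defect is at most $2td/(0.4D)\le t/20$. But its defect is at least $t-\rho-c>t/4-t/50$, a contradiction. Thus every $t$-point set has $\nu_\eta\le t-\rho-c-1$.

Apply Lemma 5.2 to the rows of $U_\ell$, with $\varphi_j(x,w)=h_{\ell-1,j}(x)+\langle w,\eta(x)\rangle$. Each $Z_j$ is empty or an affine subspace. Its codimension is the rank of $\lambda\mapsto\sum_i\lambda_i\eta(x_i)$ on $\Lambda$. Since $\sum_i\lambda_i=0$ on $\Lambda$, this rank is at least $t-\rho-\nu_\eta\ge c+1$. Finally,

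$$(c+1)(D+1-\rho)>\frac t{50}\cdot\frac D2\ge td,$$

so the lemma applies. ∎

The last result shows that smoothness, depth and width each matter.

**Proposition 6.3.** *Let $X=\mathbb R^d$ with $d\ge2$.*

1. *If $\Phi$ is computed by a ReLU network of any size, then $m^\star(N)\ge3N$.*
2. *If $\Phi(x)=\psi(Wx+b)$, with any activation, any weights and $D\le k(d-1)$ for an integer $k$, then $N^\star(m)<(mk+2)^k$.*
3. *If $\Phi$ is smooth and $D\ge d$, then $N^\star(m)\le m(D-d+2)+1$.*

*Proof.* (1) Choose a segment on which $\Phi$ is affine. On it, $g$ is piecewise affine with at most $m$ breakpoints. Following Sohn et al. (2024), take $3N+2$ equally spaced points. Give point $3i$ the label $(-1)^i$ for $i\le N$, and give the others the label zero. The $3N$ second differences of these labels alternate in sign, which forces $3N$ breakpoints.

(2) Split the rows of $W$ into $k$ groups of size at most $d-1$, and let $s=mk+2$. Choose $e_i$ orthogonal to group $i$, with $\|e_i\|=s^i$. The $s^k$ points $\sum_in_ie_i$, with $n_i\in\{0,\dots,s-1\}$, are distinct. On this grid, the constant function and the features in group $i$ do not depend on $n_i$. So the grid has rank at most $ks^{k-1}$. Since $mks^{k-1}+1<s^k$, Lemma 3.3 shows that some labeling of it cannot be fitted.

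(3) Take a point where the differential of $(\Phi_1,\dots,\Phi_{d-1})$ has maximal rank. By the constant rank theorem, these features are constant on a curve through that point. Every finite subset of the curve has rank at most $D-d+2$, and Lemma 3.3 applies. ∎

For example, let $D=9d$ and $d\to\infty$. Six neurons on a frozen network with one hidden layer have bounded capacity. On almost every smooth network of the same width and depth at least $1+4\log_2(d+1)$, their capacity exceeds $d$.

## 7 Conclusion

We determined the fine-tuning capacity of ReLU side networks that read a frozen representation. For almost every deep smooth network of width $D\gg d\ge2$, the cost of changing $N\gg D$ labels falls from $3N$ neurons to $(3+o(1))N/D$, however the data are chosen and however many labels must be preserved. The reason is that successive nonlinear layers remove almost all affine dependencies that an adversary can create among up to about $D$ inputs.

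As in the original theory of FTC, the results concern exact interpolation. The constructions use the preserved inputs and place no bound on the weights. It remains open whether a constant number of frozen layers suffices, and what the exact capacity is for $d<D<8d$.
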